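# Federated Private Bandits: Three Agents Remove the Privacy–Regret Trade-off, Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal regret in the federated private bandit framework of Li, Song and Fragouli. There, the actions and messages of each of $M$ agents must be differentially private with respect to that agent's rewards. For $M\ge3$, perfect privacy ($\epsilon=\delta=0$) is compatible with logarithmic regret. For $M=2$ it is not, and we find the minimax regret up to logarithms. For Bernoulli rewards we find the exact coefficient of $\log T$ for every $M$ and every $\epsilon\ge0$. At $\epsilon=0$ and $M\ge3$, it is $M/(M-1)$ times the non-private one.

## I. Introduction

A recommendation system learns from its customers, so what it recommends today can reveal how they responded yesterday. The standard remedy is to add noise, which costs regret.

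Li, Song and Fragouli [1] study this tension for a chain of $M$ stores facing the same $K$-armed bandit. Their definition of differential privacy (DP) protects the rewards of each store against an adversary who watches that store's recommendations and outgoing messages. Their regret bounds grow as $MK(\log T/\epsilon)^{2.25}$, and they interpret the dependence on $\epsilon$ as a trade-off between privacy and regret.

We ask how much of this trade-off the definition forces. A store could try to learn only from the other stores. The obstacle is circularity: the other stores decide what to sample from the first store's rewards, so the very existence of a sample can leak information. We show that two stores cannot escape this obstacle and three can.

### A. Related Work

For one agent, privacy adds regret of order $K\log T/\epsilon$ [2], [3]. Azize *et al.* [4] found the exact Bernoulli constant through a divergence $d_\epsilon$. We use their divergence and build on their double change of environment.

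Later federated algorithms [5], [6] also add noise, and their bounds diverge as $\epsilon\to0$. By [2], [4], this is unavoidable when the adversary sees the actions of all agents. To our knowledge, no optimal bound was known under the definition of [1] for any $M\ge2$.

Joint DP [7] is the mirror image of that definition, since its adversary sees everyone's output except the protected party's. Luu [8] found its minimax bandit regret with one person per round. The pure-DP rate there contains the same minimum as our two-agent rate, plus a term $1/\epsilon$ that ours lacks. That paper also uses a prior mixing low and near-optimal arms. Its argument is fingerprinting, whereas ours compares environments that differ between the stores.

Making each party's outcome independent of its own report is called impartiality in mechanism design, where partitioning the parties is a standard device [9], [10]. We also borrow successive elimination [11] and rounding to a randomly shifted grid [12].

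### B. Main Contributions

i) For $M\ge3$ we give a noiseless, perfectly private algorithm with logarithmic regret. It runs in both the master-worker and the decentralized structure.

ii) For $M=2$ we prove a lower bound and match it. For $0\le\epsilon\le1$, $T\ge MK$ and the value $\delta=T^{-4}$ used in [1], the master-worker minimax regret is as follows, up to logarithms.

| Agents | Minimax regret | Source |
|---|---|---|
| $M=1$ | $\sqrt{KT}+\min\{T,\ K/\epsilon\}$ | [3], [8] |
| $M=2$ | $\sqrt{KT}+\min\{K^{1/3}T^{2/3},\ (K^2T/\epsilon)^{1/3}\}$ | Theorems 3, 4 |
| $M\ge3$ | $\sqrt{KMT}$ | Theorems 1, 2 and Fact 3 |

iii) For Bernoulli rewards, we show that the optimal coefficient of $\log T$ is
$$C_{M,\epsilon}=\sum_{j:\Delta_j>0}\frac{M\Delta_j}{(M-1)\,\mathrm{kl}(\mu_j,\mu^*)+d_\epsilon(\mu_j,\mu^*)}.\tag{1}$$
The only exception is $\epsilon=0$ with $M\le2$, where the optimal coefficient is infinite (Theorems 5, 6). The case $M=1$ recovers the constant of [4].

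## II. System Model and Problem Formulation

### A. Federated Bandit Framework

There are $M$ agents, $K\ge2$ arms and a known horizon $T\ge K$. Agent $i$ has a *table* $x_i$, whose entry $x_i(t,j)\in[0,1]$ is the response its $t$-th customer would give to arm $j$. In slot $t$ the agent plays $a_i(t)$ and observes only $x_i(t,a_i(t))$.

For regret, all entries are independent, and those of arm $j$ have a common law with mean $\mu_j$. Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $\Delta_{\min}$ be the smallest positive gap. If agent $i$ pulls arm $j$ a total of $n_{i,j}$ times and $n_j=\sum_in_{i,j}$, the regret is
$$R(T)=\sum_j\Delta_j\,\mathbb E[n_j].$$

Agents communicate through a master or over a connected graph. Let $D$ be the number of slots a coordinator needs to collect rewards and return instructions. We take $D=0$ with a master or with two agents. On a graph, $D$ is at most twice the diameter.

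### B. Differential Privacy

Let $\mathbf a_i$ and $\mathbf q_i$ be the complete sequences of actions and outgoing messages of agent $i$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-private* if, for every $i$, all collections of tables $x,x'$ that differ only in one row of $x_i$, and every event $\mathcal S$,
$$\Pr\nolimits_x\{(\mathbf a_i,\mathbf q_i)\in\mathcal S\}\le e^\epsilon\Pr\nolimits_{x'}\{(\mathbf a_i,\mathbf q_i)\in\mathcal S\}+\delta.$$
It is *perfectly private* if this holds with $\epsilon=\delta=0$.

The inequality displayed in [1] concerns one slot, while the accompanying text lets the adversary see the agent's whole history. We adopt the whole-history version, and our lower bounds use it. The tables are arbitrary, and fixed reward sequences are the special case of constant rows.

The definition does not protect agent $i$ against someone who also learns another agent's actions. The noisy messages of [1] aim at that further protection, and our algorithms do not provide it. Our subject is the guarantee that Definition 1 states.

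Under this definition, messages cost no privacy. We use messages of fixed format, encoded in $[0,1)$. The receiver first supplies a fresh uniform pad, which the sender adds modulo 1. Everything that agent $i$ sends is then i.i.d. uniform and independent of the actions. If the agents share secret pads in advance, the same is true of all traffic, and the master can be a blind relay.

We therefore describe each algorithm through a coordinator with secret randomness, and check privacy only for $\mathbf a_i$.

## III. Optimal Federated Private Bandits

### A. Three or more agents: the Cross-Elimination algorithm

Split the agents into three groups, each of size at least $g=\lfloor M/3\rfloor$. Members of a group play the same arms. Put
$$L=\log(MT),\qquad\gamma_p=4^{-p},\qquad b_p=\lceil L/(g\gamma_p^2)\rceil.$$
Phase $p=1,2,\dots$ has one block of $b_p$ slots for each arm, followed by a pause of $D$ slots.

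Let $y_u(p,j)$ be the average of $x_i(t,j)$ over the agents of group $u$ and the slots of block $j$ in phase $p$. It is defined whether or not these entries are observed. Set $S_u(0)=S_u(1)=[K]$ and
$$S_u(p+1)=\Big\{j\in S_u(p):\ y_u(p,j)\ge\max_{h\in S_u(p)}y_u(p,h)-4\gamma_p\Big\}.$$
This virtual elimination run depends only on the tables of group $u$.

> **Algorithm 1 (Cross-Elimination).** In phase $p$, group $u$ acts as follows, where $v,w$ are the other two groups.
> 1. Call $u$ *trusting* if $S_v(q)\subseteq S_w(q-1)$ and $S_w(q)\subseteq S_v(q-1)$ for all $1\le q\le p$.
> 2. Let $A=S_v(p-1)\cup S_w(p-1)$ if $u$ is trusting, and $A=[K]$ otherwise.
> 3. Play $j$ throughout block $j$ if $j\in A$. In all other slots, play $\min A$.

**Theorem 1 (Privacy of Algorithm 1).** *For $M\ge3$, Algorithm 1 can be executed from the observed rewards, and it is perfectly private.*

*Proof.* The actions of $u$ are defined as a function of the tables of $v$ and $w$, which gives perfect privacy.

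For execution, we show by induction that at the start of phase $p$ the coordinator knows whether $u$ is trusting and, if so, knows $S_v(q)$ and $S_w(q)$ for $q\le p$. This is clear for $p=1$, and a group that stops trusting never trusts again.

Suppose $u$ is trusting in phase $p$. To compute $S_v(p+1)$, the coordinator needs $y_v(p,j)$ for $j\in S_v(p)$. Every such $j$ lies in $S_w(p-1)$. Hence $v$ plays $j$ throughout block $j$, whether or not $v$ is trusting. The same argument applies to $S_w(p+1)$. ∎

**Theorem 2 (Regret of Algorithm 1).** *With a universal implied constant,*
$$R(T)=O\Big(\min\Big\{\frac{K\log(MT)}{\Delta_{\min}},\ \sqrt{KMT\log(MT)}\Big\}+M(K+D)\Big).$$

*Proof outline.* With high probability, the three virtual runs discard each arm within one phase of each other, so every group keeps trusting. See Appendix C.

*Remark:* Compared with [1], $\epsilon$ has disappeared, the exponent $2.25$ has become $1$, and $M$ no longer multiplies $\log T$. Each agent's actions are also independent of its own table, so its sample means are exactly unbiased. Adaptive sampling normally destroys this property [13].

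### B. Two agents: the Private-Borrowing algorithm

In Algorithm 1, group $w$ guarantees that the samples $u$ takes from $v$ exist. Without a third party, no such guarantee is free.

**Theorem 3 (Two-agent lower bound).** *Let $M=2$, $\epsilon\ge0$ and $\delta\le1/(100T)$. Every $(\epsilon,\delta)$-private algorithm has, on some Bernoulli instance,*
$$R(T)\ge c\Big(\sqrt{KT}+\min\big\{K^{1/3}T^{2/3},\ (K^2T/\epsilon)^{1/3}\big\}\Big),$$
*where $c>0$ is universal.*

*Proof outline.* Make an arm clearly bad at agent 1 and borderline at agent 2. Privacy makes agent 2 behave as if the arm were bad everywhere, so it collects few samples. Privacy also makes agent 1 behave as if the arm were borderline everywhere, so it must classify the arm from those few samples. See Appendix D.

The term $K^{1/3}T^{2/3}$ is easy to match. Each agent pulls each arm $\lceil(T/K)^{2/3}\rceil$ times and then plays the other agent's empirically best arm. This is perfectly private and has regret $O(K^{1/3}T^{2/3}\sqrt{\log K})$.

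For the other term, an agent uses its own noisy data to certify how many samples the other agent will collect. Let $L=\log(24T/\delta)$, and let $\rho>0$ solve
$$\rho^2=1536\,\kappa LT/K,\qquad\text{where }\kappa=1+L/(\epsilon\rho).$$
Put $\gamma_e=\rho/2^e$ and $\psi_e(z)=\lceil\rho/\max\{z,\gamma_e\}\rceil\in[1,2^e]$.

Epoch $e=0,1,\dots$ has one block of $2^e$ slots for each arm. For each agent, the slots of each block are put in an independent, secret, uniformly random order. "First" refers to this order.

> **Algorithm 2 (Private-Borrowing).** Each agent starts with $N_j=m_j=1$ for all $j$ and with $f=1$. In epoch $e$ it acts as follows.
> 1. Play $j$ in the first $N_j$ slots of block $j$, and play $f$ in the remaining slots.
> 2. Let $u_j$ be the mean of the other agent's entries for arm $j$ over its first $m_j$ slots of block $j$. Put $w_j=\sqrt{L/m_j}$.
> 3. Add $\mathrm{Lap}(1/\epsilon)$ noise to the sum of the agent's own $N_j$ rewards, and divide by $N_j$ to get $v_j$. Put $W_j=\sqrt{L/N_j}+L/(\epsilon N_j)$.
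> 4. With $s=2\kappa\gamma_e$, compute
> $$g_j=\min\big\{\max_h(u_h-w_h),\ \max_h(v_h-W_h)+s\big\}-(u_j+w_j),$$
> $$G_j=\max_h(u_h+w_h)+s-(v_j-W_j).$$
> 5. Set $N_j=\psi_{e+1}(g_j)$, $m_j=\psi_{e+1}(G_j)$ and $f=\arg\max_h(u_h-w_h)$.
>
> If one agent's $m_j$ ever exceeds the other's $N_j$, both abort and play a fixed arm.

**Theorem 4 (Privacy and regret of Algorithm 2).** *For $0<\epsilon\le1$ and $0<\delta\le1/T$, Algorithm 2 is $(\epsilon,\delta)$-private, and*
$$R(T)=O\Big(\big(\sqrt{KTL}+(K^2TL^2/\epsilon)^{1/3}\big)\log T\Big).$$

*Proof outline.* For arbitrary tables, one agent's $g_j$ is at most the other's $G_j$ with high probability, so aborts are rare. For stochastic tables, $g_j$ tracks $\Delta_j$. See Appendix E.

### C. The exact constant: the Plan-and-Audit algorithm

Call an instance *regular* if it is Bernoulli, has all means in $(0,1)$ and has a unique best arm. A family of algorithms, one for each $T$, is *consistent* if $R(T)\le T^{o(1)}$ on every regular instance.

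Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $0<u<v<1$, put
$$d_\epsilon(u,v)=\min_{z\in[u,v]}\{\epsilon(z-u)+\mathrm{kl}(z,v)\},\qquad J(u,v)=(M-1)\,\mathrm{kl}(u,v)+d_\epsilon(u,v).$$
In this subsection $\ell=\log T$, and $M,K,D,\epsilon$ are fixed as $T\to\infty$.

**Theorem 5 (Asymptotic lower bound).** *Let $\epsilon\ge0$. Every consistent $(\epsilon,T^{-2})$-private family satisfies $\liminf R(T)/\ell\ge C_{M,\epsilon}$ on every regular instance. If $\epsilon=0$ and $M\le2$, then $R(T)/\ell\to\infty$.*

*Proof outline.* Each agent separately needs evidence $\ell$ against each bad arm. Another agent's pull gives it evidence $\mathrm{kl}$, and its own pull gives only $d_\epsilon$. See Appendix F.

For the matching algorithm, put
$$\eta=\ell^{-1/20},\qquad n_0=\lceil\eta^{-10}\rceil,\qquad B=\lceil\eta^{-3}\ell\rceil.$$
In stage 1, every agent pulls every arm $n_0$ times. Stages 2 and 3 each have one block of $B$ slots per arm. Playing a block *in full* means playing its arm throughout. The stage-2 blocks have secret random orders, as in Algorithm 2. After each stage, everyone plays a fixed arm for $D$ slots. To *commit* is to play one arm from then on.

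A vector $v\in[0,1]^K$ is *valid* if its largest entry $v(b)$ exceeds all the others by at least $10\eta$. We call $b$ its *champion*. Its *plan* is $n_v(b)=B$ and
$$n_v(j)=\max\Big\{n_0,\ \Big\lceil\frac{(1+\eta)\ell}{J\big(v(j)+2\eta,\ v(b)-3\eta\big)}\Big\rceil\Big\}\qquad(j\ne b).$$
To *follow* the plan is to play $j$ in the first $n_v(j)$ slots of stage-2 block $j$, and $b$ in the other slots.

If $\epsilon>0$ or $M\ge2$, Pinsker's inequality gives $J(u,u')\ge c(u'-u)^2$ for some $c>0$. Hence $n_v(j)\le B$ for large $T$. Below a threshold on $T$ depending only on $M,K,D,\epsilon$, the algorithm just plays a fixed arm.

> **Algorithm 3a ($\epsilon>0$, any $M$).** A noisy mean is obtained by adding $\mathrm{Lap}(1/\epsilon)$ to the sum.
> 1. Let the *pilot* $v$ be agent 1's vector of noisy stage-1 means. All agents follow its plan if it is valid. Otherwise they play stage 2 in full.
> 2. If $v$ is valid, agent $k$ tests whether, for all $j$, every agent's mean over its first $n_v(j)$ slots is within $2\eta$ of $v(j)$. It uses a noisy mean for itself and exact means for the others. If all tests pass, it commits to the champion.
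> 3. An uncommitted agent plays stage 3 in full and commits to the arm with its own best noisy mean.

For $\epsilon=0$, each table has its own pilot. Draw one $\xi$ uniformly from $[0,\eta)$, and let $v_m$ be agent $m$'s vector of stage-1 means, rounded down to the grid $\xi+\eta\mathbb Z$.

Table $m$ passes the *quick check* if, for every $j$, its entries for arm $j$ in the first $n_0$ slots of stage-2 block $j$ have mean within $2\eta$ of $v_m(j)$. It is *sound* if, in addition, $v_m$ is valid and the same holds for the first $n_{v_m}(j)$ slots. To *use witness $w$* is to commit to the arm with the best stage-3 mean at agent $w$. Ties and choices among agents are resolved by least index.

> **Algorithm 3b ($\epsilon=0$, $M\ge3$).** The pilots of the other agents determine the type of agent $k$. Agents that are not calm play stages 2 and 3 in full.
> 1. *Calm: the other pilots all equal one valid $v$.* Follow its plan. If all other tables are sound, commit to the champion. Otherwise pick an unsound table $m\ne k$, play stage 3 in full, and use a witness outside $\{k,m\}$.
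> 2. *Alarmed: another pilot $v_m$ is invalid, or else $M\ge4$ and two other pilots $v_m,v_l$ differ.* Use a witness outside $\{k,m\}$ or $\{k,m,l\}$, respectively.
> 3. *Split: $M=3$, and the other pilots $v_m,v_l$ are valid and different.* If one of these two tables fails the quick check, use the other agent as witness. Otherwise commit to the arm $c_\sigma$ defined below.
> 4. *Audit.* Independently, with probability $p=\eta^4$, rules 1–3 are overridden and all agents play stages 2 and 3 in full. A split agent commits to an arm drawn from the law $\pi$ in (2). Any other agent uses another agent as witness.

It remains to define $c_\sigma$ and $\pi$ for a split agent $k$. Name the other agents so that $\max v_m\le\max v_l$. There are three cases:

- $\sigma=1$: $v_k=v_l$, so $m$ is calm with the plan of $v_l$, and $l$ is not calm.
- $\sigma=2$: $v_k=v_m$, so $l$ is calm with the plan of $v_m$, and $m$ is not calm.
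- $\sigma=3$: neither $m$ nor $l$ is calm.

Call a stage-2 block of $m$ or $l$ *off* if the mean of its $B$ entries is more than $3\eta$ from that table's pilot entry. If rules 1–3 play some off block in full in case $\sigma$, let $c_\sigma$ be the best stage-2 arm of a non-calm agent among $m,l$. Otherwise let $c_\sigma$ be the champion of $v_m$.

The actual case $\sigma$ depends on $x_k$, and the audit cancels this dependence. Let $\mathcal C$ be the set $\{c_1,c_2,c_3\}$. Let $\phi$ be the probability, over the secret orders only, that both $m$ and $l$ pass the quick check. Define
$$p\,\pi(a)=\frac{p+(1-p)\phi}{|\mathcal C|}-(1-p)\phi\,\mathbf 1\{a=c_\sigma\},\qquad a\in\mathcal C.\tag{2}$$

**Theorem 6 (Privacy and regret of Algorithm 3).** *If $\epsilon>0$ or $M\ge3$, Algorithm 3 can be executed from the observed rewards and is $(\epsilon,0)$-private. On every regular instance, $R(T)/\log T\to C_{M,\epsilon}$.*

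*Proof outline.* Each agent commits wrongly with probability $o(1/T)$. Stage 3 and the audit are too rare to affect the leading term. See Appendix G.

*Remark:* Since $d_0=0$, perfect privacy multiplies the Lai–Robbins constant [14] by exactly $M/(M-1)$ when $M\ge3$. For the 20 agents simulated in [1], this factor is about $1.053$. If all actions are observed jointly, the coefficient under $\epsilon$-DP is instead at least $(K-1)/\epsilon$ [4].

## IV. Conclusion

Under the per-agent definition of [1], the cost of privacy is governed by the number of agents. One agent pays a term $K/\epsilon$. Two agents pay $(K^2T/\epsilon)^{1/3}$, capped at $K^{1/3}T^{2/3}$. Three or more can be perfectly private at an asymptotic price of $M/(M-1)$. We leave open the logarithmic factors in the minimax rates, and whether the rate of Theorem 4 is attainable with $\delta=0$.

## References

[1] T. Li, L. Song, C. Fragouli, "Federated recommendation system via differential privacy," ISIT 2020, arXiv:2005.06670.

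[2] R. Shariff, O. Sheffet, "Differentially private contextual linear bandits," NeurIPS 2018.

[3] T. Sajed, O. Sheffet, "An optimal private stochastic-MAB algorithm based on optimal private stopping rule," ICML 2019.

[4] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu, "Optimal regret of Bernoulli bandits under global differential privacy," arXiv:2505.05613.

[5] A. Dubey, A. Pentland, "Private and Byzantine-proof cooperative decision-making," arXiv:2205.14174.

[6] T. Li, L. Song, "Privacy-preserving communication-efficient federated multi-armed bandits," arXiv:2111.01570.

[7] M. Kearns, M. Pai, A. Roth, J. Ullman, "Mechanism design in large games: incentives and privacy," ITCS 2014.

[8] C. Q. Luu, "The price of joint differential privacy in bandits," arXiv:2612.44592.

[9] N. Alon, F. Fischer, A. Procaccia, M. Tennenholtz, "Sum of us: strategyproof selection from the selectors," TARK 2011.

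[10] R. Holzman, H. Moulin, "Impartial nominations for a prize," *Econometrica*, 2013.

[11] E. Even-Dar, S. Mannor, Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[12] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell, "Reproducibility in learning," STOC 2022.

[13] X. Nie, X. Tian, J. Taylor, J. Zou, "Why adaptively collected data have negative bias and how to correct for it," AISTATS 2018.

[14] T. L. Lai, H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

## V. Appendix

### A. Useful facts

**Fact 1** [15]. The mean of $n$ values in $[0,1]$, drawn independently or without replacement from a finite population, differs from its expectation by more than $s$ with probability at most $2e^{-2ns^2}$.

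**Fact 2** (Chernoff bounds; cf. [4]). Let $S\sim\mathrm{Bin}(n,\mu)$ and $Z\sim\mathrm{Lap}(1/\epsilon)$ be independent, and let $u<v\le\mu$. Then
$$\Pr\{S\le nu\}\le e^{-n\,\mathrm{kl}(u,v)},\qquad\Pr\{S+Z\le nu\}\le(n+1)e^{-nd_\epsilon(u,v)}.$$
For the second bound, monotonicity lets us take $\mu=v$. Each value $S=nz$ then contributes at most $e^{-n\,\mathrm{kl}(z,v)-n\epsilon(z-u)_+}\le e^{-nd_\epsilon(u,v)}$.

**Fact 3** [16]. A learner making $N\ge K$ pulls has regret $\Omega(\sqrt{KN})$ on some Bernoulli instance. This applies to $M$ agents with $N=MT$.

**Fact 4** (change of measure [14]). Let $P$ and $Q$ differ only in the Bernoulli mean of arm $j$ at some set of agents, equal to fixed $u,v\in(0,1)$ respectively. Let $E$ be determined by the history and the unchanged randomness. Suppose that, on $E$, those agents pull $j$ a total of $n\le\beta\ell$ times and see $un+O(\ell^{2/3})$ ones. Evaluating the likelihood ratio on $E$ gives
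$$Q(E)\ge T^{-\beta\,\mathrm{kl}(u,v)-o(1)}P(E).$$
By Fact 1 and a union bound over $n\le\beta\ell$, imposing the condition on the number of ones removes only $o(1)$ of $P$-probability.

### B. Lemmas

**Lemma 1 (Only observed entries count).** *Let the algorithm be $(\epsilon,\delta)$-private, and let $x,x'$ differ only in the table of agent $i$. For $a\in[K]^T$, let $h(a)$ count the slots $t$ with $x_i(t,a(t))\ne x_i'(t,a(t))$. For every set $\mathcal S$ of action sequences,*
$$\Pr\nolimits_{x'}\{\mathbf a_i\in\mathcal S\}\ge\mathbb E_x\big[e^{-\epsilon h(\mathbf a_i)}\mathbf 1\{\mathbf a_i\in\mathcal S\}\big]-T\delta.$$

*Proof.* Let $p_t$ be the law of $\mathbf a_i$ when the first $t$ rows of $x_i$ are replaced by those of $x_i'$. Put $r_t(a)=(e^{-\epsilon}p_{t-1}(a)-p_t(a))_+$. Privacy gives $\sum_ar_t(a)\le\delta$.

If $x_i(t,a(t))=x_i'(t,a(t))$, then $p_t(a)=p_{t-1}(a)$. Indeed, for fixed coins, a run in which agent $i$ plays $a$ never sees the change. Otherwise $p_t(a)\ge e^{-\epsilon}p_{t-1}(a)-r_t(a)$.

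Iterating gives $p_T(a)\ge e^{-\epsilon h(a)}p_0(a)-\sum_tr_t(a)$. Sum this over $a\in\mathcal S$. ∎

**Lemma 2.** *Changing the Bernoulli mean of arm $j$ at agent $i$ alone, by at most $\beta$, changes $\Pr\{n_{i,j}\le m\}$ by at most $\epsilon\beta m+T\delta$.*

*Proof.* Generate both versions of $x_i(t,j)$ by thresholding one uniform variable $U(t)$. The values of $U$ at successive pulls of $j$ by agent $i$ are i.i.d. uniform. Hence $\mathbb E[h(\mathbf a_i)\mathbf 1\{n_{i,j}\le m\}]\le\beta m$. Apply Lemma 1 with $e^{-\epsilon h}\ge1-\epsilon h$, and average over the tables. The reverse inequality is symmetric. ∎

### C. Proof of Theorem 2

By Fact 1, all completed blocks satisfy $|y_u(p,j)-\mu_j|\le\gamma_p$, except with probability $6T/(MT)^2$. This exception contributes at most 2 to the regret. Outside it, each virtual run has three properties:

- It never discards an optimal arm.
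- An arm that survives phase $p$ has $\Delta_j\le6\gamma_p$.
- An arm discarded in phase $p$ has $\Delta_j>2\gamma_p>6\gamma_{p+1}$.

So an arm discarded by one run in phase $p$ survives phase $p+1$ in no run. Every group therefore always trusts.

Each arm played in phase $p$ then lies in some $S_v(p-1)$, so its gap is at most $96\gamma_p$. This bound is trivial for $p\le2$.

Since $M\le5g$, phase $p$ contains at most $5KL/\gamma_p^2+M(K+D)$ pulls. For $\theta>0$, summing geometric series shows that the phases with $96\gamma_p\ge\theta$ cost $O(KL/\theta+M(K+D))$. The other phases cost at most $MT\theta$, and they cost nothing if $\theta=\Delta_{\min}$. Take $\theta=\Delta_{\min}$ or $\theta=\sqrt{KL/(MT)}$. ∎

### D. Proof of Theorem 3

Let $R$ be the worst-case regret over Bernoulli instances, and put
$$\Delta=\min\{1/4,\ K/(100\epsilon T)\},\qquad\gamma=40R/T.$$
Fact 3 gives $R^2=\Omega(KT)$, so it suffices to prove $R^3=\Omega(K\Delta T^2)$. If $\gamma\ge\Delta$, this follows by multiplying $R^2=\Omega(KT)$ by $R\ge\Delta T/40$. Assume therefore that $\gamma<\Delta$.

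*Choice of an arm.* Give arm 1 mean $1/2$. Give every other arm, independently, mean $\theta_-=1/2-\Delta$ or $\theta_0=1/2-\gamma$ with equal probability. The average regret is at most $R$, so some $j\ne1$ satisfies
$$\Delta\,\mathbb E[n_j\mid\mu_j=\theta_-]+\gamma\,\mathbb E[n_j\mid\mu_j=\theta_0]\le\frac{2R}{K-1}\le\frac{\gamma T}{10K}.\tag{3}$$

Put $\theta_+=1/2+\gamma$. Let $P_{\alpha\beta}$ give arm $j$ mean $\theta_\alpha$ at agent 1 and $\theta_\beta$ at agent 2. The other means remain random and common to both agents. With $n=\gamma T/(K\Delta)\le T/K$, define
$$F_1=\{n_{1,j}\le T/K\},\qquad F_2=\{n_{2,j}\le n\}.$$

*Equal environments.* Markov's inequality and (3) give $P_{00}(F_1)\ge0.9$ and $P_{--}(F_2)\ge0.9$. Under $P_{++}$, the event $F_1$ costs at least $\gamma T/2$, so $P_{++}(F_1)\le0.05$.

*Unequal environments.* By Lemma 2, changing agent $i$'s own mean among the three values changes the probability of $F_i$ by at most $2\epsilon\Delta T/K+T\delta\le0.03$. Therefore
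$$P_{-0}(F_1)\ge0.87,\qquad P_{-0}(F_2)\ge0.87,\qquad P_{-+}(F_1)\le0.08.$$
It follows that $P_{-0}(F_1\cap F_2)-P_{-+}(F_1\cap F_2)\ge0.66$.

*Information.* Stop the history just before agent 2 sees its $(\lfloor n\rfloor+1)$-th reward from arm $j$, or at the horizon if that never happens. The stopped history determines $F_1\cap F_2$. Its relative entropy between $P_{-0}$ and $P_{-+}$ is at most $n\,\mathrm{kl}(\theta_0,\theta_+)\le16n\gamma^2$.

Pinsker's inequality gives $8n\gamma^2\ge0.66^2$, so $\gamma^3\ge K\Delta/(20T)$. Substituting $\gamma=40R/T$ completes the proof. ∎

### E. Proof of Theorem 4

*Privacy.* Consider the ideal process that never aborts and reads $u_j$ directly from the other agent's table. In it, agent $i$'s actions are a function of the other table, the secret orders and its own noisy sums. A row of $x_i$ can enter only the sum of its own block, which has sensitivity 1. So the ideal process is $(\epsilon,0)$-private.

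Fix arbitrary tables. Within an epoch, let $y_i(j)$ be the mean of $x_i(\cdot,j)$ over block $j$. Consider the following event: in every completed block and for every $n$, the first $n$ entries have mean within $\sqrt{L/n}$ of the block mean, and every Laplace variable is at most $L/\epsilon$ in absolute value.

By Fact 1, this event fails with probability at most $4Te^{-2L}+2Te^{-L}\le\delta/4$. When it holds, the two agents $i,i'$ satisfy
$$g_j^{(i)}\le\max_hy_i(h)+s-y_{i'}(j)\le G_j^{(i')}.$$
Since $\psi_{e+1}$ is nonincreasing, $m_j^{(i')}\le N_j^{(i)}$, and there is no abort.

The real and ideal processes are thus within total variation $\delta/4$ for all tables. Hence the real process is private with parameters $\epsilon$ and $(1+e^\epsilon)\delta/4\le\delta$.

*Regret.* For stochastic tables, the same union bound shows that all intervals $u_j\pm w_j$ and $v_j\pm W_j$ contain $\mu_j$, except with probability $\delta/4$. This exception and aborts together cost at most 1, so we ignore them.

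Every epoch that starts has $2^e\le2T/K$, and hence $\gamma_e\ge768\kappa L/\rho$. Put $\lambda_j=\max\{\Delta_j,\gamma_e\}$. We claim that in epoch $e$,
$$N_j\ge\rho/\lambda_j,\qquad m_j\ge\rho/(12\kappa\lambda_j).\tag{4}$$
This holds for $e=0$, where $\lambda_j=\rho$.

Given (4), we have $w_j\le\lambda_j/8$ and $W_j\le\kappa\lambda_j$. Consequently
$$\mu^*-\gamma_e/4\le\max_h(u_h-w_h)\le\mu^*\le\max_h(v_h-W_h)+s,$$
and $\max_h(u_h+w_h)\le\mu^*+\gamma_e/4$. These bounds give
$$\Delta_j-\lambda_j/2\le g_j\le\Delta_j,\qquad G_j\le6\kappa\lambda_j,$$
and the new arm $f$ has gap at most $\gamma_e/4$. Since $\lambda_j$ at most halves between epochs, (4) follows for epoch $e+1$.

Now consider one agent in epoch $e+1$:

- If $\Delta_j\ge\gamma_e$, then $g_j\ge\Delta_j/2$, so exploring $j$ costs at most $2\rho+1$.
- If $\Delta_j<\gamma_e$, exploring $j$ costs at most $2^{e+1}\gamma_e=2\rho$.
- Playing $f$ costs at most $K\rho/2$.

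Epoch 0 costs at most $2K$, and there are $O(\log T)$ epochs. Finally, $\rho=O\big(\sqrt{LT/K}+(L^2T/(K\epsilon))^{1/3}\big)$, which gives the stated bound. ∎

### F. Proof of Theorem 5

Fix a suboptimal arm $j$ and $\mu'\in(\mu^*,1)$. Put $I=\mathrm{kl}(\mu_j,\mu')$ and $d=d_\epsilon(\mu_j,\mu')$, and let $z$ attain the minimum defining $d$. Let $P^0$ be the law on the given instance.

We first show that for each agent $i$ and all $\alpha,\beta\ge0$ with $\alpha d+\beta I<1$,
$$P^0(E)\to0,\qquad\text{where }E=\{n_{i,j}\le\alpha\ell,\ n_j-n_{i,j}\le\beta\ell\}.\tag{5}$$

Let $P^1,P^2,P^3$ give arm $j$ mean $\mu'$ at all other agents, and mean $\mu_j,z,\mu'$ respectively at agent $i$. Generate agent $i$'s entries for arm $j$ by thresholding uniforms $U(t)$.

Let $G$ be the event that $n_{i,j}\le\alpha\ell$ and that, for both $y=\mu_j$ and $y=z$, the number of agent $i$'s pulls of $j$ with $U(t)\le y$ is within $\ell^{2/3}$ of $yn_{i,j}$. This event depends only on $(\mathbf a_i,U)$, and Fact 1 gives $P^0(E\setminus G)\to0$. We have
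$$\begin{aligned}
P^1(G)&\ge T^{-\beta I-o(1)}\big(P^0(E)-o(1)\big),\\
P^2(G)&\ge T^{-\alpha\epsilon(z-\mu_j)-o(1)}P^1(G)-1/T,\\
P^3\{n_{i,j}\le\alpha\ell\}&\ge T^{-\alpha\,\mathrm{kl}(z,\mu')-o(1)}P^2(G).
\end{aligned}$$
The first line is Fact 4 for the other agents. The second is Lemma 1, applied for fixed $U$ and fixed remaining entries, because $h\le\alpha\ell(z-\mu_j)+2\ell^{2/3}$ on $G$. The third is Fact 4 for agent $i$, because under $P^2$ the event $G$ implies the required count of ones.

Under $P^3$ the instance is regular and arm $j$ is best. Consistency gives $P^3\{n_{i,j}\le\alpha\ell\}\le T^{-1+o(1)}$. Reading the three lines backwards yields $P^0(E)\le T^{-1+\alpha d+\beta I+o(1)}+o(1)$, which proves (5).

Fix $A,\zeta>0$. The set $\{(\alpha,\beta)\in[0,A]^2:\alpha d+\beta I\le1-\zeta\}$ is dominated coordinatewise by finitely many pairs to which (5) applies. So with probability tending to one, either $n_j>A\ell$ or
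$$d\,n_{i,j}+I\,(n_j-n_{i,j})>(1-\zeta)\ell\quad\text{for every }i.$$
In the latter case, summing over $i$ gives $(d+(M-1)I)\,n_j>M(1-\zeta)\ell$. Let $A\to\infty$, $\zeta\to0$ and $\mu'\downarrow\mu^*$, and sum over $j$. This proves the bound $C_{M,\epsilon}$, including its infinite value at $M=1$, $\epsilon=0$.

Finally let $M=2$ and $\epsilon=0$. Suppose $\mathbb E[n_{2,j}]\le A\ell$ along a subsequence. Choose $\theta<\mu^*<\theta'$ in $(0,1)$ with $2A\,\mathrm{kl}(\theta,\theta')<1/2$. Index laws by the means of arm $j$ at the two agents, and put
$$F_1=\{n_{1,j}\le T/2\},\qquad F_2=\{n_{2,j}\le2A\ell\}.$$
Consistency gives $P_{\theta,\theta}(F_1)\to1$, and Markov's inequality gives $P_{\mu_j,\mu_j}(F_2)\ge1/2$. By Lemma 2, $P_{\mu_j,\theta}(F_1\cap F_2)\ge1/2-o(1)$.

Fact 4 now gives $P_{\mu_j,\theta'}(F_1)\ge T^{-1/2}$ for large $T$ in the subsequence. By Lemma 2 again, $P_{\theta',\theta'}(F_1)\ge T^{-1/2}-1/T$. This contradicts consistency. ∎

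### G. Proof of Theorem 6

*Algorithm 3a: execution and privacy.* All agents follow the same plan, so every tested entry is observed. Given the other tables and the other coins, agent $k$'s actions depend on $x_k$ only through noisy sums. Each row of $x_k$ enters at most one such sum. Hence the algorithm is $(\epsilon,0)$-private.

*Algorithm 3b: execution.* Suppose first that there is no audit. Let $k$ be calm with pilot $v$. Any other agent either plays stage 2 in full or is calm. In the latter case it follows the same plan, because both agents see a third agent's pilot. So the soundness checks of $k$ use observed entries.

Every witness sees, among the tables other than its own, an invalid pilot, two different pilots or an unsound table. It therefore plays stage 3 in full.

The entries used by quick checks are always observed, because $n_v(j)\ge n_0$. The arm $c_\sigma$ uses only blocks played in full in the actual case $\sigma$. In an audit all blocks are played in full, so $\mathcal C$ and $\phi$ can be computed.

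The weights $\pi(a)$ in (2) sum to one. If no block is off, then $|\mathcal C|=1$ and the single weight is 1. If some block is off, Fact 1 gives $\phi\le2e^{-2n_0\eta^2}\le p/2$ for large $T$. Since $|\mathcal C|\le3$, all weights are then nonnegative.

*Algorithm 3b: privacy.* Fix $\xi$ and the tables other than $x_k$. They determine the type of $k$. If $k$ is not split, its actions are a function of those tables and the coins.

If $k$ is split, it always plays stages 2 and 3 in full, so only its final arm can vary. When there is no audit and a quick check fails, that arm is a function of the other tables and the coins. The remaining outcomes give each $a\in\mathcal C$ the total mass
$$(1-p)\phi\,\mathbf 1\{a=c_\sigma\}+p\,\pi(a)=\frac{p+(1-p)\phi}{|\mathcal C|}.$$
Neither $\mathcal C$ nor $\phi$ depends on $x_k$. This proves perfect privacy.

*Commitments after stage 3.* Fix a regular instance with best arm $j^*$, and let $T$ be large. Let $\mathcal A$ be the event that every block of stages 2 and 3, in every table, has mean within $\eta/2$ of its arm's mean, and that every Laplace variable is at most $\eta B/2$ in absolute value. Since $\eta^2B\ge\ell/\eta$, we have $\Pr(\mathcal A^c)=o(1/T)$.

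On $\mathcal A$, the best arm of any table's full stage, noisy or not, is $j^*$. We claim that also $c_1=c_2=c_3=j^*$. It suffices to treat a case $\sigma$ in which no off block is played in full.

- If $m$ is not calm, then $v_m$ is within $4\eta$ of $\mu$ in every coordinate. The margin $10\eta$ forces its champion to be $j^*$.
- If $m$ is calm, the same argument shows that $j^*$ is the champion of $v_l$. Agent $m$ follows the plan of $v_l$, so it plays block $j^*$ in full. Therefore
$$v_m(j^*)\ge\mu^*-4\eta\ge\max v_l-8\eta\ge\max v_m-8\eta.$$
Since $v_m$ is valid, its champion is again $j^*$.

Thus on $\mathcal A$ every commitment made after stage 3 is correct, including in an audit.

*Commitments after stage 2.* Condition on the pilots. Suppose that agent $k$ follows the plan of a pilot $v$ with champion $b\ne j^*$. On $\mathcal A$, the test of arm $b$ can pass only if $v(b)-3\eta\le\mu_b<\mu^*$.

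For such a pilot, put $n=n_v(j^*)$. The tests of arm $j^*$ are independent across tables. By Fact 2, they all pass with probability at most
$$(n+1)\exp\big(-nJ(v(j^*)+2\eta,\ v(b)-3\eta)\big)\le(B+1)T^{-1-\eta}=o(1/T).$$
When $\epsilon=0$, the agent's own test is absent and $d_0=0$, so the same bound holds. Wrong commitments therefore contribute $o(1)$ to the regret.

*Exploration.* Stage 1 and the pauses cost $O(n_0)=o(\ell)$.

Call a run *typical* if there is no audit, all pilots coincide, and all stage-1 means and tested means, including noisy ones, are within $\eta/4$ of the truth. The random grid separates two numbers with probability at most their distance divided by $\eta$. So two pilots differ in a given coordinate with probability at most $n_0^{-1/2}/\eta\le\eta^4$.

Together with Fact 1 and the Laplace tail, this shows that a run is atypical with probability $O(\eta^4)$. Stages 2 and 3 of atypical runs therefore contribute $O(\eta^4B)=o(\ell)$.

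In a typical run, the common pilot is within $5\eta/4$ of $\mu$. It is valid with champion $j^*$, all tests pass, and all agents commit after stage 2. By continuity of $J$, each agent pulls each $j\ne j^*$ in stage 2 a total of $(1+o(1))\,\ell/J(\mu_j,\mu^*)$ times.

Hence $\limsup R(T)/\ell\le C_{M,\epsilon}$ on every regular instance. In particular the family is consistent, and Theorem 5 gives the reverse inequality. ∎
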